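# Approximate Maximum Likelihood Rooting for Uniform Linear Arrays: Tractable Off the Unit Circle, NP-Hard On It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rooting methods for direction-of-arrival (DOA) estimation break down when the signal-to-noise ratio (SNR) or the sample size is small. The usual remedy is to generate several sets of roots and keep the most likely one, with no assurance that any of them is good. This paper gives a method that has such an assurance. For every data matrix from a uniform linear array of $M$ sensors, it returns with high probability $K$ complex roots whose deterministic maximum likelihood (ML) residual is within a factor $O(K\log K)$ of the best residual attainable with $K$ roots. The factor falls to $O(\log K)$ if $2K<M$ roots are returned, and to $16$ if $4K<M$ roots are returned. The number of arithmetic operations is polynomial in the input size. The roots may lie off the unit circle. With exactly $K$ roots on the circle, which is ML DOA estimation proper, we prove that approximation within $2^{M^c}$ is NP-hard for every fixed $c$. In white Gaussian noise, the method bounds the signal energy leaked from the estimated subspace at every SNR, with only logarithmic dependence on $M$. When the Cramér–Rao bound is sufficiently small relative to the source spacings, a variant returns roots on the circle and accurate DOAs.

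## I. Introduction

Root-MUSIC [2] replaces the $K$-dimensional search of ML estimation by the rooting of one polynomial. The price is paid in the threshold region, where the sample signal subspace is unreliable and the estimates can fail well before those of ML do [3], [4].

Many remedies build a list of candidates and select from it. Pseudo-noise resampling obtains the list by random perturbation [5], and MODEX obtains it from extra roots [6]. Shaghaghi and Vorobyov [1] attributed the breakdown of root-MUSIC to subspace leakage and to *root-swap*, in which a noise root overtakes a signal root. They proposed to re-estimate the covariance matrix from a first estimate, and to rank all $K$-subsets of the roots by likelihood.

Such a ranking is only as good as its list. Section V gives data for which every $K$-subset of the root-MUSIC roots is worse than the optimum by an arbitrarily large factor. We therefore ask whether a short, cheaply generated list can contain a provably good candidate *whatever the data are*.

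With unrestricted complex roots, this is the Hankel structured low-rank approximation problem [10]. The Steiglitz–McBride, IQML and MODE iterations [7]–[9] address it without a global guarantee. It is solved for rank one [12], and for infinite sequences in the Hankel operator norm [11]. Algebraic methods enumerate all critical points, whose number grows rapidly with the order [13]. A semidefinite relaxation is exact at sufficiently low noise [14].

Recent guarantees for MUSIC, Prony's method and ESPRIT assume separated sources or clusters, and noise below a threshold [15]–[17]. Separation is not needed for interpolation [18] or for near-minimax denoising [19], but those methods do not return $K$, or $O(K)$, modes. Sparse approximation is NP-hard for general dictionaries [20], which does not settle the case of a uniform linear array (ULA). To our knowledge, no polynomial-time method was known whose approximation factor depends only on $K$.

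This paper answers the question in two parts. If the roots may leave the unit circle, a reweighting step followed by resampling and likelihood selection achieves the factor $O(K\log K)$ on all data (Theorem 1). If exactly $K$ roots on the circle are required, even an exponential factor is NP-hard in the worst case (Theorem 2). We then bound the subspace leakage in white Gaussian noise (Theorem 3), and the DOA errors under a resolvability condition (Theorem 4).

Section II gives the model and Section III the method. Section IV states the results, Section V gives two examples, and Section VI concludes. The proofs are in Appendices A to E.

## II. System Model and Background

A ULA of $M$ sensors receives $K<M$ narrowband sources with distinct spatial frequencies $\omega_k=2\pi(d/\lambda)\sin\theta_k$, regarded as points on a circle. We place the phase reference at the array center and write

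$$a_m(\omega)=\big(e^{-j(l-(m-1)/2)\omega}\big)_{l=0}^{m-1},\qquad A=[a_M(\omega_1),\dots,a_M(\omega_K)].$$

The $N\ge1$ snapshots form the matrix

$$X=AS+W, \tag{1}$$

where $S\in\mathbb C^{K\times N}$ is arbitrary and $W$ is noise. Model (1) is used only in Theorems 3 and 4. Theorems 1 and 2 concern an arbitrary matrix $Y\in\mathbb C^{M\times N}$.

We identify $w\in\mathbb C^m$ with the function $w(\omega)=a_m(\omega)^Hw$. Up to a unimodular factor, this is the polynomial $\sum_l w_lz^l$ at $z=e^{j\omega}$. The space of these functions is $\mathcal P_m$. In the same way, $m\times N$ matrices form the space $\mathcal P_m^N$ of row-vector functions. The symbol $\int$ without limits denotes the mean over $[0,2\pi]$. By Parseval's identity,

$$\langle Y,w\rangle:=\operatorname{Tr}\{w^HY\}=\int Y(\omega)w(\omega)^H .$$

The corresponding norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the spectral norm.

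A nonzero $u\in\mathcal P_{L+1}$ with $L<M$ is said to have *order* $L$. It has $L$ roots $z_k$, counting roots at infinity. The products $uv$ with $v\in\mathcal P_{M-L}$ form a noise subspace of dimension $M-L$, with projector $P_u^\perp$. If the roots are finite and distinct, then $P_u=I-P_u^\perp$ projects onto the span of the vectors $(1,\bar z_k,\dots,\bar z_k^{M-1})^T$. These are multiples of steering vectors when $|z_k|=1$. The deterministic ML criterion is the residual

$$f(u)=\|P_u^\perp Y\|^2=\max_{v\in\mathcal P_{M-L}^N}\frac{|\langle Y,uv\rangle|^2}{\|uv\|^2}. \tag{2}$$

Unlike the stochastic criterion used in [1], it remains meaningful when $N<K$.

Let $f_K^*$ be the minimum of $f$ over all $u$ of order $K$. Let $f_K^\circ\ge f_K^*$ be the minimum over those $u$ whose roots all lie on the unit circle. Thus $f_K^\circ$ is the infimum of the ML criterion over all sets of $K$ frequencies.

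## III. Proposed Method

### A. Reweighting

Fix an order $L$. A nonzero positive semidefinite matrix $U$ of size $L+1$ defines an ellipsoid of polynomials and a null spectrum:

$$\mathcal E(U)=\{U^{1/2}g:\|g\|\le1\},\qquad q_U(\omega)=a_{L+1}(\omega)^HUa_{L+1}(\omega)=\max_{u\in\mathcal E(U)}|u(\omega)|^2 .$$

Define the Hermitian matrix $Q(U)$ by

$$u^HQ(U)u=\max_{v\in\mathcal P_{M-L}^N}\frac{|\langle Y,uv\rangle|^2}{\int q_U|v|^2}. \tag{3}$$

Explicitly, $Q(U)_{il}=\operatorname{Tr}\{Y_l^H\Gamma^{-1}Y_i\}$. Here $Y_i$ consists of rows $i,\dots,i+M-L-1$ of $Y$, and $\Gamma$ is the positive definite Toeplitz matrix of the form $\int q_U|v|^2$. So $Q(U)$ is a weighted, spatially smoothed covariance matrix.

IQML [8] uses (3) with $U=uu^H$, where $u$ is the current estimate. We instead keep an ellipsoid that is large enough to cover the unknown optimum, and we shrink it. The update, given in Table I, resembles reweighting for rank minimization [21]. Its progress is measured by volume, as in the ellipsoid method.

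### B. Resampling and selection

The second step draws polynomials from a Gaussian distribution with covariance $U_*$ and keeps the most likely one. This is resampling in the spirit of [5], carried out like Gaussian rounding of a semidefinite relaxation [22]. All roots of the selected polynomial are kept, so none is chosen by its modulus. The noise level is not needed.

**Table I. Reweighting and resampling algorithm**

> **Inputs:** $Y$, an order $L<M$, and a number of draws $T$.
>
> **Step 1.** If $Q(I)$ is singular, let $\hat u$ be a unit null vector, set $U_*=\hat u\hat u^H$ and $\varepsilon=0$, and stop.
>
> Otherwise set $U=I$ and $\varepsilon^2=\|Y\|^2$. While $\|U\|_2\ge1/2$, do one of the following.
> - *Record:* if $Q(U)\preceq4\varepsilon^2U^{-1}$, set $U_*=U$ and halve $\varepsilon^2$.
> - *Update:* otherwise, replace $U$ by $G_\varepsilon(U)=\big(I+Q(U)/(2\varepsilon^2)\big)^{-1}$.
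>
> **Step 2.** Draw $T$ independent vectors from $\mathcal N_C(0,U_*)$. Let $\hat u$ be the one that minimizes $f$.
>
> **Outputs:** the polynomial $\hat u$, the matrix $U_*$, and $\varepsilon$.

### C. Preprocessing for white noise

Under model (1), most of the noise can be removed first. We use rank truncation of Hankel matrices [23] on windows that shrink toward the ends of the array. A similar multiscale device appears in [19].

Let $I_0=\lceil\log_2M\rceil$, let $n_i=\lceil M/2^i\rceil$ for $1\le i\le I_0$, and let $n_{I_0+1}=0$. For each $i$, proceed as follows.

1. For every snapshot, form the $n_i\times n_i$ Hankel matrix of the first $2n_i-1$ sensors.
2. Place these $N$ matrices side by side and take a best approximation of rank at most $K$.
3. Average the antidiagonals of each block to estimate the $l$-th sensor for $n_{i+1}<l\le n_i$.

The remaining sensors are treated in the same way from the other end. The result is denoted by $\widehat X$.

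## IV. Performance Analysis

### A. Global likelihood guarantee

**Theorem 1.** *Let $Y\in\mathbb C^{M\times N}$ be arbitrary and $1\le K\le L<M$. Put*

$$\beta=\frac{8(L+1)}{L-K+1},\qquad \alpha=4\beta\,\big(1+2\ln(40L)\big).$$

*The algorithm of Table I has the following properties.*

*(a) Its output satisfies $(L-K+1)\varepsilon^2\le f_K^*$. If $f_L^*=0$, the loop is not entered. Otherwise it makes $O\big(L^2\log M+L\log(\|Y\|^2/f_L^*)\big)$ passes, each of $O(M^3+LM^2N)$ arithmetic operations.*

*(b) With probability at least $1-2^{-T}$ over the draws, $f(\hat u)\le\alpha f_K^*$.*

*(c) If $2L<M$, the null spectrum $q_{U_*}$, regarded as a polynomial of order $2L$, satisfies $f(q_{U_*})\le\beta f_K^*$.*

*The roots of $\hat u$ and $q_{U_*}$ need not lie on the unit circle.*

The proof is in Appendices A and B. Three cases stand out.

| Output | Number of roots | Bound on residual$/f_K^*$ |
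|---|---|---|
| $\hat u$ with $L=K$ | $K$ | $O(K\log K)$ |
| $\hat u$ with $L=2K$ | $2K$ | $O(\log K)$ |
| $q_{U_*}$ with $L=2K$ | $4K$ | $16$, deterministically |

Since $f_K^*\le f_K^\circ$, the same factors hold relative to the ML DOA estimate. Part (a) also gives a certified lower bound on the ML criterion, against which the output of any other method can be checked.

Operations are counted in exact arithmetic. Because $|u|^2\le q_I$ for unit $u$, the value $f_L^*$ is at least the smallest eigenvalue of $Q(I)$. For rational data, the number of passes is therefore polynomial in the input size.

Theorem 1 also applies below any resolution threshold. Take $L=K$, and suppose that $\|Y-X_0\|\le\eta$, where $X_0$ consists of $K$ modes. On the event in (b), $\|P_{\hat u}^\perp X_0\|\le(1+\sqrt\alpha)\eta$. On the other hand, when $Y=X_0$, no estimator can rule out a polynomial $u$ with $\|P_u^\perp X_0\|\le\eta$. So, in the model with complex roots and bounded noise, the method is confused only by alternatives that could confuse every estimator at a noise power $O(K\log K)$ times larger.

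### B. Roots on the unit circle

Moving estimated roots onto the circle can harm the fit [16]. The next result shows that the difficulty is inherent.

**Theorem 2.** *Fix positive integers $c$ and $p$. Given $K$ and a matrix $Y$ with rational real and imaginary parts, it is NP-hard to approximate $f_K^\circ$ within the factor $2^{M^c}$. This holds even when $N=K+1$ and $M=(K+1)^p$.*

The proof is in Appendix C. This is a worst-case statement in which $K$ grows. The hard instances involve tightly clustered sources and very small residuals.

### C. Subspace leakage

**Theorem 3.** *In model (1), let $S$ be fixed and let $W$ have independent $\mathcal N_C(0,\sigma^2)$ entries. For $0<\delta<1$, put*

$$\eta^2=128\,K\big(N+\ln(2M^2/\delta)\big)\lceil\log_2M\rceil\,\sigma^2 . \tag{4}$$

*Then $\|\widehat X-AS\|\le\eta$ with probability at least $1-\delta$. If Table I is run on $Y=\widehat X$ with $K\le L<M$, then with probability at least $1-\delta-2^{-T}$,*

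$$\|P_{\hat u}^\perp AS\|\le\|P_{\hat u}\widehat X-AS\|\le(1+\sqrt\alpha)\,\eta . \tag{5}$$

The proof is in Appendix D. No condition is placed on the SNR, the spacing or the source correlation. For $L=2K$, the square of the bound is within logarithmic factors of $KN\sigma^2$, the mean squared error of least squares with *known* DOAs.

Let $P$ project onto the range of $A$, and take $L=K$. The subspace leakage of [1] is $\rho=1-\operatorname{Tr}\{P_{\hat u}P\}/K=\|P_{\hat u}^\perp P\|^2/K$. If the $K$-th largest eigenvalue $\mu$ of $ASS^HA^H/N$ is positive, then (5) gives

$$\rho=O\!\left(K\log(2K)\,\big(N+\log(M/\delta)\big)\log M\;\frac{\sigma^2}{N\mu}\right).$$

The first-order leakage of the sample covariance matrix found in [1] is proportional to $M-K$. The present bound is nonasymptotic, and it is smaller for sufficiently large arrays with few snapshots and sources.

### D. DOA accuracy

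In view of Theorem 2, a guarantee on the circle needs some assumption. Let $D=[a_M'(\omega_1),\dots,a_M'(\omega_K)]$, and suppose that

$$F=\operatorname{Re}\{(D^HP^\perp D)\odot(SS^H)^T\}$$

is nonsingular. With $\kappa_k^2=(F^{-1})_{kk}$, the deterministic Cramér–Rao bound (CRB) for $\omega_k$ is $\sigma^2\kappa_k^2/2$ [24]. Measuring distances along the circle, define

$$\Delta_k^{-1}=(3+2\ln K)\Big(M+\sum_{i\ne k}\frac1{|\omega_i-\omega_k|}\Big),\qquad R=\min_k\frac{\Delta_k}{\kappa_k}.$$

We run Step 1 on the forward-backward data $[Y,\,J\bar Y]/\sqrt2$, where $J$ reverses the sensors. The form (3) is then invariant under $u(\omega)\mapsto\overline{u(\omega)}$. Hence null vectors and eigenvectors can be, and will be, chosen as real-valued functions.

**Theorem 4.** *Suppose that $F$ is nonsingular and $\|Y-AS\|\le\eta\le R/100$. Run Step 1 with $L=K$ on the forward-backward data, and let $u$ be a real-valued principal eigenvector of $U_*$. Then $u$ has $K$ distinct roots $e^{j\hat\omega_k}$ on the unit circle, and*

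$$|\hat\omega_k-\omega_k|\le7\eta\kappa_k\quad\text{for all }k,\qquad f(u)\le64\eta^2 .$$

The proof is in Appendix E. In white Gaussian noise, take $Y=\widehat X$ and $\eta$ from (4). If $\eta\le R/100$, then with probability at least $1-\delta$ every error is within a factor $O\big(\sqrt{K(N+\log(M/\delta))\log M}\big)$ of its CRB standard deviation.

## V. Examples

Both examples are analytical. No simulations are reported, and the constants above have not been optimized.

*Selection among root-MUSIC roots has no finite approximation factor.* Let $M=4$ and $K=N=2$. Let $Y$ have the orthogonal columns $(1,0,-1,0)^T$ and $t(0,1,0,j)^T$, with $t>0$. The first column is a sum of two sources at $\pm\pi/2$, so $f_2^\circ\le2t^2$. Up to scale, $z^2+1$ is the only polynomial of order two that fits this column exactly.

The root-MUSIC null spectrum, without forward-backward averaging, equals $2+\cos2\omega+\sin2\omega$ for every $t$. Its inner roots are the origin and two points with angles $5\pi/8$ and $-3\pi/8$. Every pair of these roots, or of their angles, leaves a residual bounded away from zero. The ratio to $f_2^\circ$ therefore grows at least as $t^{-2}$ when $t\to0$. In contrast, Theorem 1(b) gives $f(\hat u)\le2\alpha t^2$, which forces the roots of $\hat u$ to approach $\pm j$.

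*One source.* Here $F=\|S\|^2M(M^2-1)/12$ and $\Delta_1=1/(3M)$. The condition of Theorem 4, with $\eta$ from (4), holds once the total SNR $M\|S\|^2/\sigma^2$ exceeds a constant times $(N+\log(M/\delta))\log M$. For small $N$, the full array gain is retained up to logarithmic factors.

## VI. Conclusion

Re-estimation, resampling and selection by likelihood can be combined into a rooting method with a guarantee on all data. The guarantee requires the freedom to leave the unit circle: with exactly $K$ roots on the circle, approximation is NP-hard in the worst case. Resolvable scenes escape this hardness. We leave open whether a factor independent of $K$ is attainable with exactly $K$ complex roots.

## Appendix A: Analysis of the Reweighting Step

**Lemma 1.** *For $u\in\mathcal P_{L+1}$ and $v\in\mathcal P_{M-L}^N$,*

$$(2M)^{-L}\|u\|\|v\|\le\|uv\|\le\sqrt M\,\|u\|\|v\|.$$

*Proof.* The upper bound follows from $|u(\omega)|\le\sqrt{L+1}\,\|u\|$. For the lower bound, write the polynomial of $u$ as a constant $c$ times $L$ factors of the form $z-\zeta$ or $1-\zeta z$, with $|\zeta|\le1$. Then $\|u\|\le2^L|c|$. Exact division by one such factor is a truncated convolution with at most $M$ terms of modulus at most one. It multiplies the norm by at most $M$. Hence $|c|\|v\|\le M^L\|uv\|$. ∎

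**Lemma 2.** *For every nonzero $U\succeq0$, $\operatorname{Tr}\{UQ(U)\}\le\|Y\|^2$.*

*Proof.* Write $U=\sum_iu_iu_i^H$, so that $q_U=\sum_i|u_i|^2$. The Cauchy–Schwarz inequality in (3) gives $u_i^HQ(U)u_i\le\int|Y|^2|u_i|^2/q_U$. Sum over $i$. ∎

**Lemma 3.** *For every $\nu>f_K^*/(L-K+1)$, there is a matrix $V\succeq0$ of size $L+1$ with $\|V\|_2=1$ and $V^{1/2}Q(V)V^{1/2}\preceq\nu I$.*

*Proof.* Let $b$ be an optimal polynomial of order $K$. Put $E=P_b^\perp Y$, $m=L-K$ and $s=(m+1)\nu-\|E\|^2>0$. Let $Q'$ be the map (3) for the data $E$ and the order $m$.

Consider the map that sends $V'$ to $(Q'(V')+sI)^{-1}$, normalized to unit trace. It is a continuous self-map of the compact convex set of positive semidefinite matrices of unit trace. By Brouwer's theorem it has a fixed point $V'$. Thus $Q'(V')+sI=\nu'V'^{-1}$ for some $\nu'>0$. Multiplying by $V'$, taking traces and using Lemma 2 gives $(m+1)\nu'\le\|E\|^2+s$. Hence $\nu'\le\nu$ and $Q'(V')\preceq\nu V'^{-1}$.

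Let $C$ be the matrix of multiplication by $b$, and put $V=CV'C^H$. Then $\mathcal E(V)=b\,\mathcal E(V')$ and $q_V=|b|^2q_{V'}$. For $u'\in\mathcal E(V')$ and $v\in\mathcal P_{M-L}^N$,

$$|\langle Y,bu'v\rangle|^2=|\langle E,u'(bv)\rangle|^2\le\nu\int q_{V'}|bv|^2=\nu\int q_V|v|^2 .$$

This is the claimed inequality. It is unchanged when $V$ is rescaled. ∎

*Proof of Theorem 1(a).* By (2) and (3), $Q(I)$ is singular exactly when $f_L^*=0$. In that case $f(\hat u)=0$, the null spectrum is a multiple of $\hat u$, and all three parts of the theorem hold. Assume from now on that $f_L^*>0$.

*Monotonicity.* By (3), $Q(U)$ decreases when $U$ increases. So $G_\varepsilon(U)$ is increasing in both $U$ and $\varepsilon$. The relation

$$G_\varepsilon(U)\preceq U \tag{6}$$

holds for $U=I$ and survives a halving of $\varepsilon^2$. It also survives an update, since applying $G_\varepsilon$ to (6) gives $G_\varepsilon(G_\varepsilon(U))\preceq G_\varepsilon(U)$. Thus (6) always holds, and $U$ decreases.

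*Termination.* Put $B=(2M)^{2L+1}$. At the start of each pass, $1/2\le\|U\|_2\le1$. If $u_1$ is a unit principal eigenvector, then $|u_1|^2/2\le q_U\le M$. Lemma 1 gives

$$(2f_L^*/B)\,I\preceq Q(U)\preceq B\|Y\|^2I .$$

A record implies $u_1^HQ(U)u_1\le8\varepsilon^2$. Hence $\varepsilon^2\ge f_L^*/(8B)$ throughout, and there are at most $\log_2(8B\|Y\|^2/f_L^*)$ records. It also follows that all eigenvalues of $U$ stay at least $(1+4B^2\|Y\|^2/f_L^*)^{-1}$.

At an update, all eigenvalues of $U^{1/2}G_\varepsilon(U)^{-1}U^{1/2}$ are at least one by (6). One of them exceeds two, because the record test failed. So $\det U$ is at least halved. There are therefore at most $(L+1)\log_2(1+4B^2\|Y\|^2/f_L^*)$ updates. The cost of a pass follows from the explicit formula for $Q(U)$.

*Lower bound.* Take $\nu$ and $V$ from Lemma 3. We claim that $V\preceq2U$ as long as all updates have used $\varepsilon^2\ge\nu$. This is true initially. If it holds before such an update, then $Q(U)\preceq2Q(V)$, and so

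$$V^{1/2}G_\varepsilon(U)^{-1}V^{1/2}\preceq(1+\nu/\varepsilon^2)I\preceq2I .$$

This is equivalent to $V\preceq2G_\varepsilon(U)$, which proves the claim.

Since $V\preceq2U$ implies $\|U\|_2\ge1/2$, the loop can end only with $\varepsilon^2<\nu$. Letting $\nu$ decrease to $f_K^*/(L-K+1)$ completes the proof. ∎

By Lemma 2, the first pass is a record, so $U_*$ is defined. The last record was made at twice the final value of $\varepsilon^2$. Consequently,

$$\tfrac12\le\|U_*\|_2\le1,\qquad u^HQ(U_*)u\le8\varepsilon^2\quad\text{for }u\in\mathcal E(U_*), \tag{7}$$

and

$$\Phi:=\operatorname{Tr}\{U_*Q(U_*)\}\le8(L+1)\varepsilon^2\le\beta f_K^* . \tag{8}$$

## Appendix B: Analysis of the Resampling Step

We may assume $f_L^*>0$, so that $U_*$ is positive definite. Write $U_*=\sum_{i=0}^Lu_iu_i^H$ and $q=q_{U_*}=\sum_i|u_i|^2>0$.

*Proof of Theorem 1(c).* For $v\in\mathcal P_{M-2L}^N$, the functions $\bar u_iv$ belong to $\mathcal P_{M-L}^N$. By (3) and the Cauchy–Schwarz inequality,

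$$|\langle Y,qv\rangle|\le\sum_i|\langle Y,u_i(\bar u_iv)\rangle|\le\Phi^{1/2}\Big(\sum_i\int q|u_i|^2|v|^2\Big)^{1/2}=\Phi^{1/2}\|qv\| .$$

Now use (8). ∎

*Proof of Theorem 1(b).* A draw has the form $u=\sum_ig_iu_i$ with $g\sim\mathcal N_C(0,I)$. Define

$$\gamma(\omega)=\frac{(u_i(\omega))_i}{\sqrt{q(\omega)}},\qquad \zeta(\omega)=\frac{u(\omega)}{\sqrt{q(\omega)}}=\gamma(\omega)^Tg .$$

For each $\omega$, the vector $\gamma$ has unit norm and $|\zeta|^2$ is a standard exponential variable. Moreover, $g-\zeta\bar\gamma$ is independent of $\zeta$. Hence, for any matrix $\Lambda$,

$$\mathbb E\big\{|\Lambda g|^2\,\big|\,\zeta(\omega)\big\}=\|\Lambda\|^2+(|\zeta|^2-1)|\Lambda\bar\gamma|^2\le\max\{1,|\zeta|^2\}\,\|\Lambda\|^2 . \tag{9}$$

*The draw is unlikely to be very small anywhere.* We use the following fact [25]. For a smooth curve on the unit sphere of $\mathbb R^n$, the expected number of zeros of its inner product with a standard Gaussian vector is its length divided by $\pi$.

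Apply this to $\gamma$, viewed as a curve in $\mathbb R^{2L+2}$. The function $\operatorname{Re}u(\omega)$ belongs to $\mathcal P_{L+1}$ and is almost surely nonzero, so it has at most $L$ zeros in $[0,2\pi)$. Therefore

$$\int_0^{2\pi}|\gamma'(\omega)|\,d\omega\le\pi L .$$

Put $t=1/(40L)$, and let $\mathcal G$ be the event that $|\zeta(\omega)|>t$ for all $\omega$. Let $\psi$ equal one on $[0,t]$, equal zero on $[2t,\infty)$, and be linear in between. Bounding the maximum of $\psi(|\zeta|)$ by its initial value plus its total variation gives

$$\mathbf 1_{\mathcal G^c}\le\psi(|\zeta(0)|)+\frac1t\int_0^{2\pi}|\zeta'|\,\mathbf 1\{t\le|\zeta|\le2t\}\,d\omega .$$

By (9), $\mathbb E\{|\zeta'|\mid\zeta\}\le|\gamma'|$ when $|\zeta|\le1$. Also $\Pr\{t\le|\zeta|\le2t\}\le3t^2$. Hence

$$\Pr(\mathcal G^c)\le4t^2+3\pi Lt<1/4 . \tag{10}$$

*The residual on $\mathcal G$.* Let $v_u\in\mathcal P_{M-L}^N$ be the unique element that satisfies

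$$\langle Y,uv\rangle=\int q\,v_uv^H\quad\text{for all }v\in\mathcal P_{M-L}^N .$$

Then $v_u=\sum_i\bar g_iv_{u_i}$, and $\Phi=\int q\sum_i|v_{u_i}|^2$. On $\mathcal G$, the Cauchy–Schwarz inequality gives $|\langle Y,uv\rangle|\le\|qv_u/\bar u\|\,\|uv\|$. Thus

$$f(u)\le\int\frac{q|v_u|^2}{|\zeta|^2}.$$

At each $\omega$, bound $\mathbf 1_{\mathcal G}$ by $\mathbf 1\{|\zeta(\omega)|>t\}$ and apply (9) to $\overline{v_u(\omega)}$. This yields

$$\mathbb E\{f(u)\mathbf 1_{\mathcal G}\}\le\Phi\int_{t^2}^\infty\max\{1,1/x\}\,e^{-x}dx\le\big(1+2\ln(40L)\big)\Phi .$$

By Markov's inequality, (8) and (10), one draw satisfies $f(u)\le\alpha f_K^*$ with probability at least $1/2$. The best of $T$ draws fails with probability at most $2^{-T}$. ∎

## Appendix C: Proof of Theorem 2

We reduce from 3SAT in three steps.

*Sign conditions.* Given a formula with $n$ variables, introduce $x=(x_0,\dots,x_n)\in\mathbb R^{n+1}$. Give the $i$-th variable the value $x_i$ and its negation the value $x_0-x_i$. Form the following pairs of linear forms:

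- for each variable, $(4x_i-x_0,\ 3x_0-4x_i)$ and $(x_i+x_0,\ x_i-2x_0)$;
- for each clause, $(x_0,\ 7x_0-8s)$, where $s$ is the sum of the values of its three literals.

List them as $(\ell_r,\ell_r')$ for $0\le r<m$.

If the formula is satisfiable, take $x_0=1$ and a satisfying assignment $x_i\in\{0,1\}$. The two forms in every pair then have opposite signs and moduli in $[1,17]$.

If the formula is unsatisfiable, every $x\ne0$ has a pair with

$$\ell_r(x)\ell_r'(x)\ge\|x\|_\infty^2/200 . \tag{11}$$

To see this, assume $x_0\ge0$, which is possible because the products are even in $x$. If the largest $|x_i|$ is at least $3x_0$, the second pair of that variable has product at least $2\|x\|_\infty^2/9$. Otherwise, scale so that $x_0=1$ and $\|x\|_\infty\le3$. If some $x_i$ lies in $[0.26,0.74]$, its first pair has product above $0.07$. If none does, round each $x_i$ to $0$ or $1$. A violated clause then has $s\le0.78$, and its product is at least $0.76$.

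*A linear space of polynomials.* Let $K=3m-1$ and

$$p_x(t)=\sum_{r=0}^{m-1}\Big(100^{-(3r)^2}\ell_r(x)\,t^{3r}+100^{-(3r+2)^2}\ell_r'(x)\,t^{3r+2}\Big).$$

Let $\mathcal L\subset\mathbb R^{K+1}$ be the space of coefficient vectors of these polynomials.

For a satisfying assignment, $p_x$ has $K$ distinct real zeros. We use the dominant-term argument familiar from [27]. If the degree $i$ occurs in $p_x$, then at $t=\pm100^{2i}$ the other terms sum to at most $34\sum_{k\ge1}100^{-k^2}<1$ times the term of degree $i$. So that term determines the sign. The degrees $3r$ and $3r+2$ produce a sign change on both half-lines. The degrees $3r+2$ and $3r+3$ produce a sign change on exactly one half-line. The total is $2m+(m-1)=K$.

Now let the formula be unsatisfiable. Let $p$ be a nonzero real polynomial of degree at most $K$ with only real zeros. We claim that

$$\operatorname{dist}(p,\mathcal L)\ge2^{-O(K^2)}\|p\| . \tag{12}$$

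Take $\|p\|=1$ and suppose $\|p-p_x\|\le1/2$. Every form is bounded by $55\|x\|_\infty$, so $\|x\|_\infty\ge1/(110\sqrt{K+1})$. By (11), for some $r$ the coefficients of degrees $3r$ and $3r+2$ in $p_x$ have the same sign and moduli at least $\theta=2^{-O(K^2)}$. The coefficient between them is zero.

If $\|p-p_x\|<\theta/2$, then $p_{3r}p_{3r+2}>p_{3r+1}^2$. This contradicts Newton's inequalities, which imply $p_i^2\ge p_{i-1}p_{i+1}$ for real polynomials with only real zeros [26]. This proves (12).

*Array data.* Let $M$ be as in the theorem. Every $w\in\mathcal P_d$ has a unique expansion

$$w(\omega)=\sum_{i<d}[w]_i\,\sin^i(\omega/2)\cos^{d-1-i}(\omega/2).$$

Write $[w](\tau)=\sum_i[w]_i\tau^i$. Then $[uv]=[u][v]$. The change of basis and its inverse have rational real and imaginary parts, and norms $2^{O(d)}$.

If all roots of $u$ lie on the unit circle, then $u$ is a multiple of $\prod_k\sin((\omega-\omega_k)/2)$. In that case $[u]$ is a multiple of a real polynomial with only real zeros. Conversely, a real zero $\tau$ of $[u]$ gives the zero $\omega=2\arctan\tau$ of $u$.

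Let $\Pi$ be the orthogonal projector onto $\mathcal L^\perp$, and let $0<h<1$ be rational. Define $Y\in\mathbb C^{M\times(K+1)}$ by

$$Y^Hw=\Pi\,\big(h^i[w]_i\big)_{i=0}^K,\qquad w\in\mathcal P_M .$$

The residual $f(u)$ is within a factor $K+1$ of $\max_v\|Y^H(uv)\|^2/\|uv\|^2$, where $v$ ranges over $\mathcal P_{M-K}$. Below, $\lesssim$ hides factors $2^{O(M^2)}$ that do not depend on $h$.

Suppose the formula is unsatisfiable, and let $u$ have all its roots on the circle. Scale $u$ so that $[u]$ is real with unit coefficient norm, and take $[v]=1$. The polynomial $[u](ht)$ has only real zeros and norm at least $h^K$. By (12), $f(u)\gtrsim h^{2K}$.

Suppose the formula is satisfiable. Take $[u](\tau)=h^Kp_x(\tau/h)$, which has $K$ distinct real zeros. Then

$$[uv](ht)=h^K[v]_0\,p_x(t)+h^Kp_x(t)\big([v](ht)-[v]_0\big).$$

The first term is annihilated by $\Pi$. Therefore $\|Y^H(uv)\|\lesssim h^{K+1}\|v\|$. Since $|[u]_K|\ge100^{-K^2}$, Lemma 1 gives $\|uv\|\gtrsim\|v\|$. Hence $f_K^\circ\lesssim h^{2K+2}$.

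Choose $h=2^{-CM^{c+2}}$ with $C$ a sufficiently large absolute integer. The two cases are then separated by a factor greater than $2^{2M^c}$, and $Y$ is computable in polynomial time. ∎

## Appendix D: Proof of Theorem 3

Consider a window of size $n=n_i$, and let $H(\cdot)$ be its block Hankel matrix. The matrix $H(AS)$ has rank at most $K$. A best approximation $\widehat H$ of $H(X)$ of rank at most $K$ therefore satisfies

$$\|\widehat H-H(AS)\|_2\le2\|H(W)\|_2,\qquad\|\widehat H-H(AS)\|^2\le8K\|H(W)\|_2^2 .$$

After its columns are reversed, each Hankel block is a submatrix of a circulant matrix of size $2n-1$. All these circulants are diagonalized by the same Fourier matrix. Hence $\|H(W)\|_2^2$ is at most $(2n-1)\sigma^2$ times the maximum of $2n-1$ variables with the Gamma$(N,1)$ distribution.

By the Chernoff bound, such a variable exceeds $2N+2x$ with probability at most $2^Ne^{-N-x}\le e^{-x}$. There are at most $2M^2$ of these variables over all windows. Take $x=\ln(2M^2/\delta)$. With probability at least $1-\delta$, every window satisfies

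$$\|\widehat H-H(AS)\|^2\le32Kn(N+x)\sigma^2 .$$

Each sensor estimated from this window occurs at least $n/2$ times in each block. After averaging, these sensors contribute at most $64K(N+x)\sigma^2$ to $\|\widehat X-AS\|^2$. Summing over at most $2\lceil\log_2M\rceil$ windows gives (4).

On this event, $f_K^*\le\eta^2$ for $Y=\widehat X$. Theorem 1(b) gives $\|P_{\hat u}\widehat X-\widehat X\|\le\sqrt\alpha\,\eta$, and the second inequality in (5) follows. The first holds because the columns of $P_{\hat u}\widehat X$ lie in the range of $P_{\hat u}$. ∎

## Appendix E: Proof of Theorem 4

Put $c_k(\omega)=\tfrac12\cot((\omega-\omega_k)/2)$ and $\chi=\sum_k\Delta_k|c_k|$.

**Lemma 4.** *At any $\omega$, the sources other than the nearest one contribute at most $1$ to $\chi(\omega)$. If $w\in\mathcal P_m^N$ with $m\le M$ vanishes at every $\omega_k$, then $\|\chi w\|\le\|w\|$.*

*Proof.* Let $\ell=3+2\ln K$, and let $d_1\le d_2\le\cdots$ be the distances from $\omega$ to the sources. The $i$-th nearest source has $|c_k|\le1/d_i$, and it has $i-1$ other sources within distance $2d_i$. For $i\ge2$, its term in $\chi$ is therefore at most $2/(\ell(i-1))$. These terms sum to at most $(\ell-1)/\ell$.

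The nearest source contributes at most $1/(\ell Md_1)$. Hardy's inequality [26] states that $\int_0^a|w|^2x^{-2}dx\le4\int_0^a|w'|^2dx$ when $w(0)=0$. Applied on both sides of each source, it gives $\|w/d_1\|\le2\|w'\|\le M\|w\|$. Adding the two contributions proves the lemma. ∎

Let $b$ be a real unit-norm multiple of $\prod_k\sin((\omega-\omega_k)/2)$. Among $b,bc_1,\dots,bc_K$, only $bc_k$ is nonzero at $\omega_k$. So these functions form a basis of the real-valued members of $\mathcal P_{K+1}$, and each such member can be written as

$$u=b\Big(\xi_0+\sum_k\xi_kc_k\Big).$$

Put $\xi=(\xi_1,\dots,\xi_K)^T$ and $r(u)=(\xi^TF\xi)^{1/2}=\|P^\perp D\operatorname{diag}(\xi)S\|$. Since $(uv)(\omega_k)=\xi_k(bv)'(\omega_k)$, we have $\langle AS,uv\rangle=\langle D\operatorname{diag}(\xi)S,bv\rangle$. The products $bv$ fill the true noise subspace, and so

$$r(u)=\max_v|\langle AS,uv\rangle|/\|bv\| . \tag{13}$$

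The Cauchy–Schwarz inequality, and Lemma 4 applied to $b$, give

$$|\xi_k|\le\kappa_kr(u)\le\Delta_kr(u)/R,\qquad\big||\xi_0|-\|u\|\big|\le r(u)/R . \tag{14}$$

For real-valued $u$, the quantities (2) and (3) are the same for $Y$ and for its forward-backward extension. Theorem 1(a) thus gives $\varepsilon^2\le f(b)\le\eta^2$. Relation (7) holds, trivially so if the loop was not entered.

Let $\mathcal E$ be the set of real-valued members of $\mathcal E(U_*)$. Put $q=q_{U_*}$ and $r=\max_{u\in\mathcal E}r(u)$. Because $U_*$ has real-valued eigenvectors, $\sqrt q=\max_{u\in\mathcal E}|u|$. By (14), $\sqrt q\le|b|\big(1+(1+\chi)r/R\big)$. Lemma 4 then yields $\|\sqrt q\,v\|\le(1+2r/R)\|bv\|$.

For $u\in\mathcal E$, (7) gives

$$|\langle AS,uv\rangle|\le|\langle Y,uv\rangle|+\eta\|uv\|\le(\sqrt8+1)\,\eta\,\|\sqrt q\,v\| .$$

By (13), $r\le(\sqrt8+1)\eta(1+2r/R)$. Since $\eta\le R/100$, this implies $r\le4.2\eta$.

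Now let $u$ be the principal eigenvector, with unit norm. By (7), $u/\sqrt2\in\mathcal E$, so $r(u)\le6\eta$. Put $\tau=6\eta/R\le0.06$. By (14), $|\xi_0|\ge1-\tau$ and $|\xi_k|\le\tau\Delta_k$.

Write $x=\omega-\omega_k$. On the arc $|x|\le\Delta_k/2$, the nearest source is $\omega_k$, so $|\sum_{i\ne k}\xi_ic_i|\le\tau$ by Lemma 4. On this arc, $u$ is a nonvanishing function times

$$2\tan(x/2)\Big(\xi_0+\sum_{i\ne k}\xi_ic_i\Big)+\xi_k .$$

By the intermediate value theorem, this expression has a zero with $|x|\le|\xi_k|/(1-2\tau)$. That bound is less than $\Delta_k/2$ and at most $7\eta\kappa_k$. The $K$ arcs are disjoint, so these zeros account for all roots of $u$.

Finally, Lemma 4 gives $\|uv\|\ge(1-2\tau)\|bv\|$. By (13), $\sqrt{f(u)}\le\eta+6\eta/(1-2\tau)\le8\eta$. ∎
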